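\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,natbib}
\usepackage[margin=22mm]{geometry}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Definition}{Definition}
\newtheorem{Remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\Lo}{\mathrm{L}}
\newcommand{\Up}{\mathrm{U}}

\begin{document}

\title{Skewness and tail asymmetry at every threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A standard way to make a copula tail asymmetric is to skew a common factor. The effect is understood in the limit of extreme thresholds, whereas data can only be compared at finite ones. We prove that a right-skewed factor with independent symmetric log-concave noise makes the survival copula dominate the copula on the whole cube $[0,1/2]^d$, in every dimension and for all positive loadings. Converse results show that the conditions on the factor and on the noise are the exact ones. For two exchangeable factor copulas, we show that the diagonals cross at most once if one factor is more skewed than the other, and that this property characterizes van Zwet's convex transform order. For equi-skew normal and $t$ copulas, under a condition on the correlations that is void in dimension two, the asymmetry has the sign of the skewness parameter at every threshold below $1/2$. The $t$ case assumes at least one degree of freedom, which is sharp from dimension three on. As a consequence, tail symmetry can be tested at one fixed threshold in these families and in an infinite-dimensional class of factor copulas.
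\end{abstract}

\section{Introduction}\label{sec:intro}

Whether joint losses are more likely than joint gains is a basic question in the analysis of dependent risks; see, for example, \cite{AngChen}. Let $C$ be a $d$-dimensional copula, $d\ge2$, let $\hat C$ be its survival copula, and write $D_C(u)=C(u,\dots,u)$. If $D_C(u)\sim u^{\kappa}\ell(u)$ as $u\downarrow0$ with $\ell$ slowly varying, then $\kappa$ is the \emph{tail order}, and the limit of $\ell$, if it exists, is the \emph{tail order parameter} \citep{HuaJoe}. Building on \cite{KYE}, \cite{KKY} compare two tails through
\[
\alpha_{C_1,C_2}(u)=\log\frac{D_{C_2}(u)}{D_{C_1}(u)},\qquad u\in(0,1).
\]
We write $\alpha_C=\alpha_{C,\hat C}$. Applied to $C$ and $\hat C$, their measure of tail equivalence is
\[
\xi_w(C)=\lim_{u,v\downarrow0}\left\{(1-w)\,h_1\left(\frac{\alpha_C(u)}{\log(1/u)}\right)+w\,h_2(\alpha_C(v))\right\}.
\]
We take $w\in(0,1]$ and continuous, odd, nondecreasing functions $h_1,h_2$ that are positive on $(0,\infty)$ and tend to $1$ at infinity. Tail symmetry corresponds to $\xi_w=0$, and a difference in tail orders gives $|\xi_w|>w$ when $w<1$.

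\cite{KKY} offer two kinds of inference. At a fixed threshold, estimation is possible at rate $\sqrt n$, but the target is $\alpha_C(u)$ and not the limit. With a vanishing threshold the target is the limit, but a bias appears, as their simulations for the skew normal copula show. For arbitrary copulas this gap cannot be closed, since a copula can be modified in an arbitrarily small corner. We ask whether it can be closed for the models that are used to describe tail asymmetry. Does skewness fix the direction of the asymmetry at all thresholds? What does a comparison at one threshold say about more extreme ones?

Most of these models contain a skewed common factor. The basic form is
\begin{equation}\label{eq:model}
X_j=a_jV+Z_j,\qquad a_j>0,\quad j=1,\dots,d,
\end{equation}
with $V$ independent of $\mathbf Z=(Z_1,\dots,Z_d)$. It covers the one-factor copulas of \cite{OP17}, the spatial model of \cite{KHG}, and the skew normal distributions of \cite{ADV} with skewness parameters of one sign. Dividing the latter by a common random scale gives the AC skew $t$ distribution \citep{AC}.

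The known results on the tail asymmetry of these models concern the limit $u\downarrow0$. See \cite{FS16,FS22} and \cite{YKK} for skew normal copulas, \cite{FS10}, \cite{Padoan} and \cite{JoeLi} for skew $t$ and skew elliptical copulas, and \cite{OP17}, \cite{KHG} and \cite{NGK} for factor copulas. At finite thresholds the asymmetry has been evaluated numerically \citep{YKK,DSM}, and we are not aware of a proof of its sign even for the bivariate skew normal copula. Concordance orderings of factor models \citep{AR} cannot provide one. Indeed, for $d=2$,
\begin{equation}\label{eq:odd}
(\hat C-C)(u_1,u_2)=-(\hat C-C)(1-u_1,1-u_2),
\end{equation}
so $C$ and $\hat C$ are not ordered unless they coincide.

We obtain the following answers.
\begin{enumerate}[label=(\roman*)]
\item If $V$ is right-skewed and the $Z_j$ are independent, symmetric and log-concave, then $\hat C\ge C$ on $[0,1/2]^d$. No moment or tail condition on $V$ is needed. Both the skewness condition and log-concavity are necessary, in a sense made precise below.
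\item The diagonals of two exchangeable factor copulas cross at most once if one factor is more skewed than the other. This characterizes the convex transform order of \cite{vZ64}.
\item For bivariate equi-skew normal copulas, and equi-skew $t$ copulas with $\nu\ge1$ degrees of freedom, $\alpha_C(u)$ has the sign of the skewness parameter for all $u\in(0,1/2)$. The same holds in higher dimensions under a triangle condition on the correlations, and there it can fail for every $\nu<1$.
\item In these families, and for all factors that are convex or concave functions of a normal variable under equicorrelated normal noise, $\sign\xi_w(C)=\sign\alpha_C(u_0)$ for every $u_0\in(0,1/2)$. In the latter class, one threshold also gives a lower bound on the difference of the tail orders.
\end{enumerate}

The paper is organized as follows. Section~\ref{sec:main} presents the main inequality and its converses. Section~\ref{sec:two} compares two copulas. Section~\ref{sec:skew} treats skew normal and skew $t$ copulas, and Section~\ref{sec:inference} derives the statistical consequences. Section~\ref{sec:conclusion} lists the cases that remain open. All proofs are in the Appendix.

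\section{Skewness and tail asymmetry}\label{sec:main}

Let $Q$ be the quantile function of $V$, defined at jumps as the average of its one-sided limits. Throughout, $\phi$ and $\Phi$ are the standard normal density and cdf, and inequalities between vectors are componentwise.

\begin{Definition}
We call $V$ \emph{right-skewed} if $m(s)=\{Q(s)+Q(1-s)\}/2$ is nondecreasing on $(1/2,1)$, and \emph{symmetric} if $m$ is constant.
\end{Definition}

This notion is classical; see \cite{Doksum} and \cite{vZ79}. It holds for every increasing convex function of a symmetric variable, and hence for half-normal, lognormal, gamma and Pareto variables. It is preserved by adding an independent normal variable (Appendix~\ref{app:main}), so it also holds for skew normal variables with positive shape.

We consider two specifications of~\eqref{eq:model}.
\begin{enumerate}[label=(A.\arabic*)]
\item\label{A1} $Z_1,\dots,Z_d$ are independent with even log-concave densities $g_1,\dots,g_d$. The loadings $a_j>0$ are arbitrary.
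\item\label{A2} The loadings are equal, and $\mathbf Z\sim\mathcal N_d(\mathbf 0,\Sigma)$ for a nonsingular correlation matrix $\Sigma=(\varrho_{ij})$ such that
\begin{equation}\label{eq:triangle}
1-\varrho_{ij}\le(1-\varrho_{il})+(1-\varrho_{lj})\quad\text{for all distinct }i,j,l.
\end{equation}
\end{enumerate}
Condition~\eqref{eq:triangle} is void for $d=2$. It holds for equicorrelation matrices, for exponential correlation functions of a distance, and whenever all correlations lie in $[0,1/2]$.

\begin{Theorem}\label{thm:main}
Let $V$ be right-skewed and let $C$ be the copula of~\eqref{eq:model}.
\begin{enumerate}[label=(\alph*)]
\item Under~\ref{A1},
\[
\hat C(\mathbf u)\ge C(\mathbf u)\quad\text{for all }\mathbf u\in[0,1/2]^d.
\]
If $V$ is not symmetric and all $g_j$ are positive and strictly log-concave, the inequality is strict on $(0,1/2]^d\setminus\{(1/2,\dots,1/2)\}$.
\item Under~\ref{A2}, if $V$ is not symmetric, then $\alpha_C(u)>0$ for all $u\in(0,1/2)$.
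\end{enumerate}
\end{Theorem}

If $V$ is symmetric, then $\hat C=C$. If $-V$ is right-skewed, the inequalities are reversed. By~\eqref{eq:odd}, the bound $1/2$ cannot be increased when $d=2$. The next theorem shows that the conditions on $V$ and on the noise are also exact.

\begin{Theorem}\label{thm:converse}
Let $d=2$, and let $Z_1,Z_2$ be independent with a common density $g$.
\begin{enumerate}[label=(\alph*)]
\item (Necessity of skewness) Let $g=\phi$, and let $Q$ have a positive continuous derivative. If $\alpha_C\ge0$ on $(0,1/2)$ for every common loading $a_1=a_2>0$, then $V$ is right-skewed.
\item (Necessity of log-concavity) Let $g$ be even, positive and continuous, but not log-concave. Then there are a right-skewed $V$, positive loadings and $\mathbf u\in(0,1/2]^2$ such that $\hat C(\mathbf u)<C(\mathbf u)$.
\end{enumerate}
\end{Theorem}

Part (b) applies to Student $t$ noise, which is common in applications \citep{OP17}.

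\begin{Remark}
Theorem~\ref{thm:main}(a) applies to every margin of $C$. Let $\mathbf U\sim C$, $u_j\le1/2$ and $e_j\ge0$. Expanding powers shows that each positive integer moment of $\sum_je_j1\{U_j>1-u_j\}$ is at least the same moment of $\sum_je_j1\{U_j\le u_j\}$. In a credit portfolio with given exposures and default probabilities at most $1/2$, the direction of skewness therefore orders all moments of the loss.
\end{Remark}

\section{Comparison of two tails}\label{sec:two}

We now compare the copulas $C_l$ of $(V_l+Z_1,\dots,V_l+Z_d)$, $l=1,2$. The common loading is absorbed into $V_l$, whose quantile function is $Q_l$. The noise satisfies the following assumption.
\begin{enumerate}[label=(A.\arabic*),start=3]
\item\label{A3} Either $Z_1,\dots,Z_d$ are iid with a positive, strictly log-concave density, or $\mathbf Z$ is normal with standard margins and a common correlation $\varrho\in(-1/(d-1),1)$.
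\end{enumerate}
The density need not be symmetric. Following \cite{vZ64}, $V_2$ is \emph{more skewed to the right} than $V_1$ if $Q_2\circ Q_1^{-1}$ is convex.

\begin{Theorem}\label{thm:crossing}
Assume~\ref{A3}, and let $Q_1,Q_2$ be continuous and strictly increasing.
\begin{enumerate}[label=(\alph*)]
\item (Single crossing) Suppose that $Q_2-Q_1$ is not constant and, for some $s_0\in[0,1]$, is nonincreasing on $(0,s_0)$ and nondecreasing on $(s_0,1)$. Then there is $u_*\in[0,1]$ such that
\[
\alpha_{C_1,C_2}<0\ \text{ on }(0,u_*),\qquad \alpha_{C_1,C_2}>0\ \text{ on }(u_*,1).
\]
\item (Characterization) Suppose that $Q_1,Q_2$ have positive continuous derivatives. Then $V_2$ is more skewed to the right than $V_1$ if and only if, for all $a_1,a_2>0$, the copulas with factors $a_1V_1$ and $a_2V_2$ admit no $u<u'$ with $\alpha_{C_1,C_2}(u)>0>\alpha_{C_1,C_2}(u')$.
\end{enumerate}
\end{Theorem}

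Thus, if the more right-skewed model has the lighter lower tail at one threshold, it has the lighter lower tail at all smaller thresholds.

\begin{Remark}
Factor copulas are often fitted by matching a few values of the diagonal, and identification is then assumed \citep{OP13}. Consider a family of factors ordered by skewness, such as the gamma, Weibull or lognormal family, with a free common loading and fixed noise satisfying~\ref{A3}. By Theorem~\ref{thm:crossing}(a), two members whose diagonals agree at two thresholds have the same factor up to location. Any two thresholds therefore identify the loading and the shape globally.
\end{Remark}

\section{Skew normal and skew $t$ copulas}\label{sec:skew}

Let $H=|N_0|$ with $N_0$ standard normal, and let $\mathbf Z\sim\mathcal N_d(\mathbf0,\Sigma)$ be independent of $N_0$, where $\Sigma$ is a nonsingular correlation matrix. The skew normal vector is
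\begin{equation}\label{eq:sn}
Y_j=\delta_jH+\sqrt{1-\delta_j^2}\,Z_j,\qquad \delta_j\in(-1,1),\quad j=1,\dots,d.
\end{equation}
Denote by $\Omega=(\omega_{ij})$ the correlation matrix of the normal vector obtained by replacing $H$ with $N_0$. The AC skew $t$ copula is the copula of $\mathbf Y/S$, where $S$ is an independent chi variable with $\nu>0$ degrees of freedom.

We treat the \emph{equi-skew} case $\delta_1=\dots=\delta_d=\delta$, which includes all the simulation models of \cite{KKY}. Here $1-\omega_{ij}=(1-\delta^2)(1-\varrho_{ij})$, so~\eqref{eq:triangle} holds for $\Sigma$ if and only if it holds for $\Omega$. Let $\kappa(\Sigma)=\min_{\mathbf x\ge\mathbf1}\mathbf x^\top\Sigma^{-1}\mathbf x$. Since changing the sign of $\delta$ exchanges $C$ and $\hat C$, we state the result for $\delta>0$.

\begin{Theorem}\label{thm:skew}
Let $\delta_1=\dots=\delta_d=\delta\in(0,1)$, and let $\Sigma$ satisfy~\eqref{eq:triangle}.
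\begin{enumerate}[label=(\alph*)]
\item For the skew normal copula, $\alpha_C>0$ on $(0,1/2)$, and
\[
\lim_{u\downarrow0}\frac{\alpha_C(u)}{\log(1/u)}=\kappa(\Sigma)-\kappa(\Omega)>0.
\]
\item For the copula of $\mathbf Y/S$, with $S$ any positive variable independent of $\mathbf Y$, we have $\alpha_C>0$ on $(0,\arccos(\delta)/\pi)$. For the skew $t$ copula with any $\nu>0$, the limits $\lambda_\Lo=\lim_{u\downarrow0}D_C(u)/u$ and $\lambda_\Up=\lim_{u\downarrow0}D_{\hat C}(u)/u$ satisfy $0<\lambda_\Lo<\lambda_\Up$.
\item For the skew $t$ copula with $\nu\ge1$, $\alpha_C>0$ on $(0,1/2)$.
\item For the skew $t$ copula with $\nu<1$, $d\ge3$ and $\Sigma$ the identity matrix, $\alpha_C<0$ in a neighborhood of $1/2$.
\end{enumerate}
\end{Theorem}

For $d=2$, formulas for the limits in (a) and (b) are known \citep{FS10,FS16,Padoan}. The new content is the inequality at finite thresholds.

\begin{Remark}\label{rem:reverse}
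Unequal loadings and correlated noise cannot in general be allowed together. Take $d=2$, $(\delta_1,\delta_2)=(0.8,0.28)$ and $\varrho_{12}=0.8$ in~\eqref{eq:sn}. Then $\omega_{12}=0.6848$, and~\eqref{eq:orders} in the Appendix gives $\alpha_C(u)/\log(1/u)\to2/1.8-2/1.6848<0$. The lower tail is the heavier one although both skewness parameters are positive.
\end{Remark}

\section{Statistical inference}\label{sec:inference}

Let $\mathcal G$ be the class of copulas of $(T(N)+Z_1,\dots,T(N)+Z_d)$, where $N$ is standard normal, $\mathbf Z$ is equicorrelated normal as in~\ref{A3}, and $T$ is strictly increasing and either convex or concave. Both $T$ and $\varrho$ are unknown. This infinite-dimensional class contains lognormal and gamma factors and all exchangeable skew normal copulas.

For $C\in\mathcal G$, let $\rho_\Lo(u)$ and $\rho_\Up(u)$ be the correlations of the equicorrelated Gaussian copulas whose diagonals at $u$ equal $D_C(u)$ and $D_{\hat C}(u)$, respectively. The Gaussian copula with common correlation $\rho$ has tail order $\kappa_d(\rho)=d/\{1+(d-1)\rho\}$ \citep{HuaJoe}. Put
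\[
\Delta(u)=\kappa_d(\rho_\Lo(u))-\kappa_d(\rho_\Up(u)).
\]
This is a known function of the two probabilities $D_C(u)$ and $D_{\hat C}(u)$.

\begin{Theorem}\label{thm:implied}
Let $C\in\mathcal G$ with $T$ convex and not affine.
\begin{enumerate}[label=(\alph*)]
\item On $(0,1)$, $\rho_\Lo$ is strictly increasing and $\rho_\Up$ is strictly decreasing. Moreover, $\rho_\Lo<\rho_\Up$ on $(0,1/2)$.
\item As $u\downarrow0$, $\Delta(u)$ increases to $\Delta_0=\lim_{u\downarrow0}\alpha_C(u)/\log(1/u)$. For every $u_0\in(0,1/2)$ we have $\Delta(u_0)>0$ and
\[
\xi_w(C)=w+(1-w)\,h_1(\Delta_0)\ \ge\ w+(1-w)\,h_1(\Delta(u_0)).
\]
\end{enumerate}
\end{Theorem}

For concave $T$ the two tails are exchanged, and for affine $T$ the copula is Gaussian. Within $\mathcal G$, any asymmetry is therefore an asymmetry in tail orders, understood as the limits of $\log D_C(u)/\log u$ and $\log D_{\hat C}(u)/\log u$.

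Let $\mathcal C$ consist of $\mathcal G$ and the equi-skew normal and $t$ copulas with $\nu\ge1$ that satisfy~\eqref{eq:triangle}. Consider $n$ iid observations with unknown continuous margins and componentwise ranks $R_{ij}$. Fix $u_0\in(0,1/2)$ and $\gamma\in(0,1)$. Let $D_n^\Lo$ be the proportion of $i$ with $\max_jR_{ij}\le nu_0$, and let $D_n^\Up$ be the same proportion for the ranks $n+1-R_{ij}$. Put
\[
\varepsilon_n=(d+1)\sqrt{\frac{\log\{4(d+1)/\gamma\}}{2n}}+\frac dn.
\]

\begin{Corollary}\label{cor:test}
For every $C\in\mathcal C$, the limit $\xi_w(C)$ exists and $\sign\xi_w(C)=\sign\alpha_C(u_0)$. Consider the test that rejects tail symmetry when $|D_n^\Up-D_n^\Lo|>2\varepsilon_n$ and then reports $\sign(D_n^\Up-D_n^\Lo)$. For every $n$ and every $C\in\mathcal C$, it reports a sign other than that of $\xi_w(C)$ with probability at most $\gamma$. Its power tends to one whenever $\xi_w(C)\ne0$.
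\end{Corollary}

The constant in $\varepsilon_n$ is conservative. By the first statement, any valid and consistent test of $\alpha_C(u_0)=0$ is a valid and consistent test of $\xi_w(C)=0$ on $\mathcal C$. In particular, on this class the fixed-threshold procedure of \cite{KKY} addresses the limit hypothesis, and no vanishing threshold or second-order condition is required.

\section{Concluding remarks}\label{sec:conclusion}

In factor copulas with independent symmetric log-concave noise, the skewness of the factor determines the direction of tail asymmetry at every threshold. On the class $\mathcal C$, the choice of threshold affects the power of a test of tail symmetry but not the hypothesis being tested. This conclusion rests on the factor structure, and Theorem~\ref{thm:converse}(b) and Remark~\ref{rem:reverse} show how the direction can change outside our assumptions.

We have not settled the skew $t$ copula with unequal skewness parameters, or the bivariate skew $t$ copula with $\nu<1$ at thresholds in $[\arccos(\delta)/\pi,1/2)$. Models with several skewed factors are also left open.

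\appendix
\section*{Appendix}
\section{Proofs and technical details}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

The proof rests on the following lemma. Pairing the quantiles $Q(s)$ and $Q(1-s)$ is the device of \cite{vZ79}. The difficulty here is that each coordinate has its own center $\mu_j$. We handle it by changing the coordinates one at a time, in the order of their centers.

\begin{Lemma}\label{lem:key}
Let $O_1,\dots,O_d:\R\to\R$ and $\Psi:\R^d\to\R$, $d\ge1$, be bounded, odd and continuously differentiable, with $O_j'>0$. Write $\partial_j\Psi(\mathbf y)=M_j(\mathbf y)O_j'(y_j)$, and assume for every $j$ that
\begin{equation}\label{eq:dominate}
M_j(\mathbf y)\le M_j(\mathbf y')\quad\text{whenever }|y_i|\le y_i'\text{ for all }i.
\end{equation}
If $V$ is right-skewed and $\E[O_j(V-\mu_j)]=0$ for all $j$, then
\[
\E[\Psi(V-\mu_1,\dots,V-\mu_d)]\ge0.
\]
The inequality is strict if $V$ is not symmetric and, for some $j$, \eqref{eq:dominate} is strict whenever in addition $\mathbf y'>\mathbf0$ and $|y_j|<y_j'$.
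\end{Lemma}

\begin{proof}
Relabel the coordinates so that $\mu_1\le\dots\le\mu_d$. For $s\in(1/2,1)$, put
\[
y_j^+(s)=Q(s)-\mu_j,\qquad y_j^-(s)=\mu_j-Q(1-s).
\]
Both functions are nondecreasing, $y_j^++y_j^-\ge0$, and $y_j^+-y_j^-=2(m-\mu_j)$. By oddness, the expectation in question equals $\int_{1/2}^1\{\Psi(\mathbf y^+)-\Psi(\mathbf y^-)\}\dd s$, and
\begin{equation}\label{eq:constraint}
\int_{1/2}^1\{O_j(y_j^+)-O_j(y_j^-)\}\dd s=0.
\end{equation}
Let $\mathbf z_j(s,x)=(y_1^+(s),\dots,y_{j-1}^+(s),x,y_{j+1}^-(s),\dots,y_d^-(s))$. Then $\Psi(\mathbf y^+)-\Psi(\mathbf y^-)=\sum_jI_j$, where
\[
I_j(s)=\int_{y_j^-(s)}^{y_j^+(s)}M_j(\mathbf z_j(s,x))\,O_j'(x)\dd x.
\]
We show that $\int I_j\dd s\ge0$ for each $j$. If $m\equiv\mu_j$, then $I_j=0$. Otherwise, by~\eqref{eq:constraint}, both $\{m<\mu_j\}$ and $\{m>\mu_j\}$ have positive measure.

Take $s,s'$ with $m(s)<\mu_j<m(s')$. Since $V$ is right-skewed, $s<s'$. For $i<j$ we have $m(s')>\mu_i$, and so
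\[
-y_i^+(s)\le y_i^-(s)\le y_i^-(s')<y_i^+(s'),\qquad y_i^+(s)\le y_i^+(s').
\]
For $i\ge j$ we have $m(s)<\mu_i$, and so
\[
|y_i^+(s)|\le y_i^-(s)\le y_i^-(s'),\qquad y_i^-(s)>0.
\]
Hence, for all $x\in[y_j^+(s),y_j^-(s)]$ and $x'\in[y_j^-(s'),y_j^+(s')]$, the vector $\mathbf z_j(s',x')$ is positive and dominates $\mathbf z_j(s,x)$ in absolute value. By~\eqref{eq:dominate}, there is a constant $\ell_j$ such that
\[
M_j(\mathbf z_j(s,x))\le\ell_j\le M_j(\mathbf z_j(s',x'))
\]
for all such $s,x,s',x'$. The integral defining $I_j$ is negatively oriented on $\{m<\mu_j\}$ and positively oriented on $\{m>\mu_j\}$. Therefore
\[
I_j\ge\ell_j\{O_j(y_j^+)-O_j(y_j^-)\}\quad\text{on }(1/2,1),
\]
and~\eqref{eq:constraint} gives $\int I_j\dd s\ge0$.

Under the conditions for strictness, $M_j(\mathbf z_j(s',x'))>M_j(\mathbf z_j(s',y_j^-(s')))\ge\ell_j$ for $x'>y_j^-(s')$. The last display is then strict on $\{m>\mu_j\}$, which has positive measure.
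\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Dividing $X_j$ by $a_j$, we may take all loadings equal to one. We may also take each $g_j$ positive and continuous. Indeed, convolution with a narrow normal density preserves~\ref{A1}, and the copulas converge as its variance tends to zero.

Let $G_j$ be the cdf of $Z_j$, and let $\mathbf u\in(0,1/2]^d$. Write the $(1-u_j)$- and $u_j$-quantiles of $X_j$ as $\mu_j+t_j$ and $\mu_j-t_j$, where $t_j\ge0$. Define
\begin{gather*}
O_j(y)=G_j(y-t_j)-G_j(-y-t_j),\qquad E_j(y)=G_j(y-t_j)+G_j(-y-t_j),\\
\Psi(\mathbf y)=\prod_jG_j(y_j-t_j)-\prod_jG_j(-y_j-t_j).
\end{gather*}
Conditioning on $V$ and using the symmetry of $Z_j$, we obtain $\E[O_j(V-\mu_j)]=u_j-u_j=0$ and
\[
\hat C(\mathbf u)-C(\mathbf u)=\E[\Psi(V-\mu_1,\dots,V-\mu_d)].
\]
The function
\begin{equation}\label{eq:tau}
\tau_j(y)=\frac{E_j'(y)}{O_j'(y)}=\tanh\left(\frac12\log\frac{g_j(y-t_j)}{g_j(y+t_j)}\right)
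\end{equation}
is odd, and it is nondecreasing by log-concavity. In particular, the positive even function $E_j$ is nondecreasing on $[0,\infty)$. Differentiating $\Psi$ gives
\[
M_j=2^{-d}\Big\{(1+\tau_j)\prod_{i\ne j}(E_i+O_i)+(1-\tau_j)\prod_{i\ne j}(E_i-O_i)\Big\},
\]
where each function with index $i$ is evaluated at $y_i$. On expanding, all terms with a negative sign cancel, as in \cite{Ginibre}. So $M_j$ is a polynomial with nonnegative coefficients in $\tau_j$, $O_i$ and $E_i$. If $|y_i|\le y_i'$ for all $i$, the absolute value of each of these variables at $\mathbf y$ is at most its value at $\mathbf y'$. This proves~\eqref{eq:dominate}, and Lemma~\ref{lem:key} applies.

For strictness, choose $j$ with $u_j<1/2$. Then $t_j>0$, and $\tau_j$ is strictly increasing. The polynomial $M_j$ contains the monomials $\tau_jO_i\prod_{l\ne i,j}E_l$, $i\neq j$, which give the strict form of~\eqref{eq:dominate}.
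\end{proof}

For the rest of the Appendix, whenever the $Z_j$ have a common cdf $G$ and density $g$, we write $K$ for the cdf of $\max_jZ_j$ and put
\[
r=K'/g,\qquad\beta=r'.
\]
For normal noise, the monotonicity of $r$ also appears in \cite{CCK}.

\begin{Lemma}\label{lem:gauss}
Let $\mathbf Z$ be as in~\ref{A2}. Then $0<r\le d$ and $\beta>0$. For $t\ge0$, put
\[
O(y)=\Phi(y-t)-\Phi(-y-t),\qquad\Psi(y)=K(y-t)-K(-y-t).
\]
Then $M=\Psi'/O'$ is even and nondecreasing on $[0,\infty)$. It is strictly increasing there if $t>0$, and also if $d\ge3$ and $\Sigma$ is the identity matrix.
\end{Lemma}

\begin{proof}
Conditioning on the maximal coordinate gives
\[
r(x)=\sum_i\Prob\big(Z_l-\varrho_{il}Z_i\le(1-\varrho_{il})x\ \text{ for all }l\ne i\big).
\]
With $\gamma_{ij}=\{(1-\varrho_{ij})/(1+\varrho_{ij})\}^{1/2}$, differentiation yields
\begin{equation}\label{eq:beta}
\beta(x)=\sum_{i\ne j}\gamma_{ij}\,\phi(\gamma_{ij}x)\,P_{ij}(x),
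\end{equation}
where $P_{ij}(x)=\Prob(Z_l\le x\text{ for all }l\ne i,j\mid Z_i=Z_j=x)>0$. The conditional mean of $Z_l$ is $x(\varrho_{il}+\varrho_{jl})/(1+\varrho_{ij})$, and the conditional covariance does not depend on $x$. By~\eqref{eq:triangle} the slope of this mean is at most one, so $P_{ij}$ is nondecreasing. For $y\ge0$ we have $|y-t|\le y+t$, and therefore $\beta(y-t)\ge\beta(-y-t)$.

With $\tau(y)=\tanh(ty)$, we have $2M=(1+\tau)r(y-t)+(1-\tau)r(-y-t)$. For $y>0$,
\[
2M'=\tau'\{r(y-t)-r(-y-t)\}+\{(1+\tau)\beta(y-t)-(1-\tau)\beta(-y-t)\}.
\]
Both terms are nonnegative. The first is positive if $t>0$. The second is positive if $P_{ij}=\Phi^{d-2}$ with $d\ge3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Absorb the loading into $V$, and let $\mu+t$ and $\mu-t$, $t>0$, be the $(1-u)$- and $u$-quantiles of $X_1$. With $O$ and $\Psi$ from Lemma~\ref{lem:gauss}, we have $\E[O(V-\mu)]=0$ and $D_{\hat C}(u)-D_C(u)=\E[\Psi(V-\mu)]$. Apply the one-dimensional case of Lemma~\ref{lem:key}.
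\end{proof}

Finally, we verify that $V+N$ is right-skewed if $V$ is right-skewed and $N$ is an independent standard normal variable. Keep $\mu$, $t$ and $O$ as in the last proof, and take $\Psi(y)=\phi(y+t)-\phi(y-t)$. Then $\Psi'/O'=y\tanh(ty)-t$. Lemma~\ref{lem:key} shows that the density of $V+N$ at its $u$-quantile is at least that at its $(1-u)$-quantile. For $V+N$, this is the inequality $m'(1-u)\ge0$.

\subsection{Proof of Theorem~\ref{thm:converse}}

\begin{Lemma}\label{lem:small}
Assume~\ref{A3}, and let $Q$ have a positive continuous derivative. Let $C^{(a)}$ be the copula of $(aV+Z_1,\dots,aV+Z_d)$. Then, for every $u\in(0,1)$,
\[
\lim_{a\to\infty}a\{u-D_{C^{(a)}}(u)\}=\frac{\E[\max_jZ_j-Z_1]}{Q'(u)}>0.
\]
\end{Lemma}

\begin{proof}
Let $F$ be the cdf of $V$ and $q_a$ the $u$-quantile of $V+Z_1/a$. Then $q_a\to Q(u)$ and
\[
u-D_{C^{(a)}}(u)=\E[F(q_a-Z_1/a)-F(q_a-\max_jZ_j/a)].
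\]
Choose $\epsilon>0$ such that $F$ is continuously differentiable on $[Q(u)-2\epsilon,Q(u)+2\epsilon]$. The event $\{\max_j|Z_j|>\epsilon a\}$ has probability $O(a^{-2})$. On its complement, apply the mean value theorem and dominated convergence.
\end{proof}

For (a), note that $\hat C$ is the copula with factor $-V$, whose quantile function has derivative $Q'(1-u)$. Lemma~\ref{lem:small} and $\alpha_C\ge0$ give $Q'(1-u)\ge Q'(u)$ for $u<1/2$. Hence $m'\ge0$ on $(1/2,1)$.

For (b), define $O$ and $\tau$ from $g$ and $t>0$ as in the proof of Theorem~\ref{thm:main}(a). If $\tau$ were nondecreasing on $(0,\infty)$ for every $t$, then it would be nondecreasing on $\R$, being odd and continuous. By~\eqref{eq:tau}, $\log g$ would then be midpoint concave, and hence concave. So there are $t>0$ and $0<y_1<y_2$ with $\tau(y_1)>\tau(y_2)$.

For small $\epsilon>0$, define $\epsilon_1,\epsilon_2>0$ by
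\[
O(y_1)-O(y_1-\epsilon_1)=O(y_2+\epsilon_2)-O(y_2)=\epsilon,
\]
and let $V$ be uniform on $\{-y_2,-y_1,y_1-\epsilon_1,y_2+\epsilon_2\}$. Then $m$ steps up from $-\epsilon_1/2$ to $\epsilon_2/2$, so $V$ is right-skewed. Take $a_1=1$. Since $\E[O(V)]=0$, we have $\Prob(X_1>t)=\Prob(X_1\le-t)=:u_1<1/2$.

As $a_2\to\infty$, the event that $X_2$ exceeds its median differs from $\{V>0\}$ by an event of vanishing probability. Hence $\hat C(u_1,1/2)-C(u_1,1/2)$ converges to
\[
\tfrac14\{G(y_1-\epsilon_1-t)-G(y_1-t)+G(y_2+\epsilon_2-t)-G(y_2-t)\}.
\]
Because $g(y-t)=O'(y)\{1+\tau(y)\}/2$, this limit equals $\epsilon\{\tau(y_2)-\tau(y_1)\}/8+o(\epsilon)$. It is negative for small $\epsilon$. \qed

\subsection{Proof of Theorem~\ref{thm:crossing}}

Under~\ref{A3}, $\beta$ is positive, integrable and log-concave. In the iid case, $\beta=d(d-1)G^{d-2}g$. In the normal case, all terms in~\eqref{eq:beta} coincide, and $P_{12}$ is a normal cdf restricted to a line. Both claims then follow because a log-concave density has a log-concave cdf \citep{Prekopa}.

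A nonnegative kernel $k$ is TP$_2$ if $k(x,y)k(x',y')\ge k(x,y')k(x',y)$ for $x<x'$ and $y<y'$. For a continuous, strictly increasing quantile function $Q$, define
\begin{gather*}
A(q,s)=\int_0^sg(q-Q(v))\dd v,\qquad B(q,s)=\int_s^1g(q-Q(v))\dd v,\\
\Gamma(q,s,t)=A(q,s\wedge t)B(q,s\vee t),\qquad L(q,s)=\int_0^1\Gamma(q,s,t)\,\beta(q-Q(t))\dd Q(t).
\end{gather*}
The kernel $L$ is positive and finite. It will turn out to be the derivative of the diagonal with respect to the increments of $Q$, up to a positive factor.

\begin{Lemma}\label{lem:tp}
For $0<s<s'<1$, the ratio $L(q,s')/L(q,s)$ is strictly increasing in $q$.
\end{Lemma}

\begin{proof}
For $q<q'$, strict log-concavity makes $g(q'-Q(v))/g(q-Q(v))$ strictly increasing in $v$. Hence $A(q,s')/A(q,s)$ and $B(q,s')/B(q,s)$ are strictly increasing in $q$ for all $s<s'$. It follows that
\[
J(q,t)=\frac{\Gamma(q,s',t)}{\Gamma(q,s,t)}=\frac{A(q,s'\wedge t)}{A(q,s\wedge t)}\cdot\frac{B(q,s'\vee t)}{B(q,s\vee t)}
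\]
is strictly increasing in $q$. It is nondecreasing in $t$, since $A(q,\cdot)$ increases and $B(q,\cdot)$ decreases.

As $\Gamma$ is symmetric in $(s,t)$, it is also TP$_2$ in $(q,t)$. So is $\beta(q-Q(t))$, by log-concavity. The probability measures
\[
\pi_q(\mathrm dt)\propto\Gamma(q,s,t)\,\beta(q-Q(t))\dd Q(t)
\]
therefore increase with $q$ in likelihood ratio, and hence stochastically. The claim follows from $L(q,s')/L(q,s)=\int J(q,t)\,\pi_q(\mathrm dt)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:crossing}]
(a) Put $\eta=Q_2-Q_1$, and suppose first that $\eta$ is not monotone. Then $s_0\in(0,1)$, and $\eta$ is nonconstant on each side of $s_0$. Shift the factors so that $Q_1(s_0)=Q_2(s_0)=0$. Let $\eta_1=\eta1_{(0,s_0]}$ and $\eta_2=\eta1_{[s_0,1)}$. For $(x,y)\in[0,1]^2$, the function $Q=Q_1+x\eta_1+y\eta_2$ is continuous and strictly increasing. The diagonal of the associated copula is
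\[
D_{x,y}(u)=\int_0^1K(q-Q(v))\dd v,\quad\text{where }q\text{ solves }\int_0^1G(q-Q(v))\dd v=u.
\]
It is continuous in $(x,y)$, with $D_{0,0}=D_{C_1}$ and $D_{1,1}=D_{C_2}$.

Since $Q_1$ and $Q_2$ have the same sign, $|\eta_1|\le|Q|/\min(x,1-x)$ and $|\eta_2|\le|Q|/\min(y,1-y)$. Moreover, $r$ and $(1+|z|)g(z)$ are bounded. We may thus differentiate under the integrals with respect to $x\in(0,1)$ or $y\in(0,1)$, and the derivatives are continuous. Write $g_v=g(q-Q(v))$, $r_v=r(q-Q(v))$ and $f=\int_0^1g_v\dd v$. The derivative of $q$ in direction $\eta_i$ is $\dot q=f^{-1}\int g_v\eta_i(v)\dd v$. The derivative of $D$ is
\begin{align*}
\int_0^1r_vg_v\{\dot q-\eta_i(v)\}\dd v
&=\frac1f\iint_{v<v'}g_vg_{v'}(r_v-r_{v'})\{\eta_i(v')-\eta_i(v)\}\dd v\dd v'\\
&=\frac1f\int_0^1L(q,s)\dd\eta_i(s).
\end{align*}
The last step uses $r_v-r_{v'}=\int_v^{v'}\beta(q-Q(t))\dd Q(t)$ and Tonelli's theorem. Consequently $\partial_xD<0<\partial_yD$. The atomless measure $-\mathrm d\eta_1$ lies to the left of $\mathrm d\eta_2$, and $q$ increases with $u$. So Lemma~\ref{lem:tp} shows that, on $(0,1)^2$,
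\begin{equation}\label{eq:ratio}
\frac{\partial_yD_{x,y}(u)}{-\partial_xD_{x,y}(u)}\quad\text{is strictly increasing in }u.
\end{equation}

We pass from this local property to a global one by following a level curve, in the spirit of \cite{GN}. Suppose that $D_{1,1}(u)\ge D_{0,0}(u)$, and let $u'>u$. For $x\in(0,1)$ we have $D_{x,0}(u)<D_{0,0}(u)<D_{x,1}(u)$. Hence a unique $y(x)\in(0,1)$ satisfies $D_{x,y(x)}(u)=D_{0,0}(u)$. By the implicit function theorem, $y'=-\partial_xD(u)/\partial_yD(u)$. Since $D$ is continuous and strictly increasing in $y$, the curve extends continuously to $[0,1]$ with $y(0)=0$. By~\eqref{eq:ratio}, $x\mapsto D_{x,y(x)}(u')$ has a positive derivative. Therefore
\[
D_{0,0}(u')<D_{1,y(1)}(u')\le D_{1,1}(u').
\]
Thus $\alpha_{C_1,C_2}(u)\ge0$ implies $\alpha_{C_1,C_2}(u')>0$ for all $u'>u$, as required.

If $\eta$ is monotone, shift so that $Q_1(1/2)=Q_2(1/2)=0$, and use the path $Q_1+x\eta$. The same derivative formula shows that $\alpha_{C_1,C_2}$ is positive throughout or negative throughout.

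(b) If $Q_2\circ Q_1^{-1}$ is convex, then $a_2Q_2-a_1Q_1$ is a convex function of $Q_1$. It is either constant, in which case the copulas coincide, or it satisfies the condition in (a).

If $Q_2\circ Q_1^{-1}$ is not convex, there are $u<u'$ and $c>0$ with $Q_2'(u)>cQ_1'(u)$ and $Q_2'(u')<cQ_1'(u')$. Take $(a_1,a_2)=(ca,a)$. For large $a$, Lemma~\ref{lem:small} gives $\alpha_{C_1,C_2}(u)>0>\alpha_{C_1,C_2}(u')$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:skew}}

A function $\psi$ on an interval has \emph{pattern} $(-,+)$ if there are no $x<x'$ with $\psi(x)>0>\psi(x')$. We use three standard facts; see \cite{Karlin} for the first two.
\begin{enumerate}[label=(F.\arabic*)]
\item\label{F1} If $\psi$ has pattern $(-,+)$, $\int\psi=0$, and $M$ is bounded and nondecreasing, then $\int M\psi\ge0$. The inequality is strict if $M$ is strictly increasing and $\psi$ is not zero almost everywhere.
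\item\label{F2} Integration against a TP$_2$ kernel preserves the pattern $(-,+)$. In particular, so does convolution with a log-concave density.
\item\label{F3} With $R(x)=\Phi(-x)/\phi(x)$, the function $xR(x)$ is strictly increasing on $\R$. Its derivative is $(1+x^2)R(x)-x$, which is positive by the inequality of \cite{Gordon}.
\end{enumerate}
For normal noise, \ref{F1} has the following consequence. Suppose that $\psi(y)=\Prob(W'>y)-\Prob(W>y)$ has pattern $(-,+)$ and is not identically zero. Then
\begin{equation}\label{eq:cut}
\E[\Phi(W')]=\E[\Phi(W)]\quad\Longrightarrow\quad\E[K(W')]>\E[K(W)],
\end{equation}
because the two differences are $\int\phi\psi$ and $\int r\phi\psi$, and $r$ is strictly increasing. Throughout, $a=\delta/\sqrt{1-\delta^2}$, so that $\mathbf Y$ is proportional to $(aH+Z_1,\dots,aH+Z_d)$.

\medskip\noindent\emph{Part (a).}
The first claim is Theorem~\ref{thm:main}(b) with $V=aH$. For the second, we allow unequal $\delta_j>0$ and put $a_j=\delta_j/(1-\delta_j^2)^{1/2}$. With $\mathbf Y'\sim\mathcal N_d(\mathbf0,\Omega)$,
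\begin{gather*}
\Prob(\mathbf Y'>\mathbf y)\le\Prob(\mathbf Y>\mathbf y)\le2\,\Prob(\mathbf Y'>\mathbf y),\\
\Prob(H\le1)\,\Prob(\mathbf Z\le\mathbf y-\mathbf a)\le\Prob(\mathbf aH+\mathbf Z\le\mathbf y)\le\Prob(\mathbf Z\le\mathbf y).
\end{gather*}
The same bounds hold for the margins, so the relevant quantiles are asymptotic to $\pm\{2\log(1/u)\}^{1/2}$. The Gaussian large deviation estimate $-\log\Prob(\mathbf Z>x\mathbf1)\sim\kappa(\Sigma)x^2/2$, and its analogue for $\Omega$, give
\begin{equation}\label{eq:orders}
\frac{\log D_C(u)}{\log u}\to\kappa(\Sigma),\qquad\frac{\log D_{\hat C}(u)}{\log u}\to\kappa(\Omega).
\end{equation}
By quadratic programming duality, $1/\kappa(\Omega)$ is the minimum of $\mathbf p^\top\Omega\mathbf p$ over probability vectors $\mathbf p$. This minimum is less than one, so a minimizer has at least two positive entries. In the equi-skew case, $\omega_{ij}>\varrho_{ij}$ for $i\ne j$. At that minimizer, $1/\kappa(\Sigma)\le\mathbf p^\top\Sigma\mathbf p<1/\kappa(\Omega)$.

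\medskip\noindent\emph{Part (b).}
Let $D$ and $\hat D$ be the diagonals of the copula and the survival copula of $\mathbf Y$. We first show that $\hat D$ is convex. At $p=\E[\Phi(aH-y)]$ we have $\hat D(p)=\E[K(aH-y)]$. With $f_0$ the density of $aH$,
\[
\hat D'(p)=\frac{\int r(x)\phi(x)f_0(x+y)\dd x}{\int\phi(x)f_0(x+y)\dd x}.
\]
Since $f_0$ is log-concave and $r$ is increasing, this ratio decreases in $y$ and hence increases in $p$.

Let $F$ be the cdf of $Y_1$. Its density is $2\phi(y)\Phi(ay)$, and $F(0)=\arccos(\delta)/\pi$. For $u<F(0)$, let $b$ and $-c$ be the $(1-u)$- and $u$-quantiles of $Y_1/S$. Then $c>0$. Also $b>c$, because $1-F(y)>F(-y)$ for all $y$. Define the decreasing functions
\[
p_\Up(x)=1-F(bx),\qquad p_\Lo(x)=F(-cx),\qquad x\ge0.
\]
Then $\E[p_\Up(S)]=\E[p_\Lo(S)]=u$, while $D_{\hat C}(u)=\E[\hat D(p_\Up(S))]$ and $D_C(u)=\E[D(p_\Lo(S))]$. Furthermore,
\[
\log\frac{p_\Up'(x)}{p_\Lo'(x)}=\log\frac bc-\frac{(b^2-c^2)x^2}2+\log\Phi(abx)-\log\Phi(-acx).
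\]
This is positive at $x=0$ and concave as a function of $x^2$. For the third term, concavity holds because $\log\Phi$ is increasing and concave. For the fourth, it follows from~\ref{F3}.

Hence $p_\Up-p_\Lo$ starts from a positive value, decreases, and then possibly increases, with limit zero at infinity. Since its mean is zero, it has a zero $x_0$, and it is positive before $x_0$ and negative after. Let $p_0=p_\Lo(x_0)$. For each $x>0$, the value $p_\Lo(x)$ lies between $p_0$ and $p_\Up(x)$, and $p_\Lo(x)<1/2$. Part (a) and the convexity of $\hat D$ give
\begin{equation}\label{eq:pointwise}
\hat D(p_\Up)-D(p_\Lo)>\hat D(p_\Up)-\hat D(p_\Lo)\ge\hat D'(p_0)(p_\Up-p_\Lo).
\end{equation}
Integrating with respect to the law of $S$ proves $\alpha_C(u)>0$.

For a chi variable, $x^{-\nu}\Prob(S<x)$ is bounded and has a positive limit as $x\downarrow0$. By dominated convergence,
\[
\lambda_\Up=\frac{\E[(\min_jY_j)_+^\nu]}{\E[(Y_1)_+^\nu]},\qquad\lambda_\Lo=\frac{\E[(-\max_jY_j)_+^\nu]}{\E[(-Y_1)_+^\nu]}>0.
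\]
Now take $b^\nu=\E[(Y_1)_+^\nu]$ and $c^\nu=\E[(-Y_1)_+^\nu]$, so that again $b>c>0$. With respect to the measure $\mathrm d(x^\nu)$, both $p_\Up$ and $p_\Lo$ integrate to one, while $\hat D(p_\Up)$ and $D(p_\Lo)$ integrate to $\lambda_\Up$ and $\lambda_\Lo$. The argument for~\eqref{eq:pointwise} applies unchanged and yields $\lambda_\Up>\lambda_\Lo$.

\medskip\noindent\emph{Part (c).}
By (b), we may assume $F(0)\le u<1/2$. Now let $c$ and $b$ be the $u$- and $(1-u)$-quantiles of $(aH+Z_1)/S$, so that $0\le c<b$. Put $V_\mu=aH-\mu S$. Then
\[
\E[\Phi(V_b)]=\E[\Phi(-V_c)]=u,\qquad D_{\hat C}(u)=\E[K(V_b)],\qquad D_C(u)=\E[K(-V_c)].
\]
We compare both tails with those of one additive factor model. Define $t_\pm(\mu)$ by $\E[\Phi(\pm V_\mu-t_\pm(\mu))]=u$. Both functions are continuous. The function $t_+$ is strictly decreasing with $t_+(b)=0$, and $t_-$ is strictly increasing with $t_-(c)=0$. So there is $\mu\in(c,b)$ with $t_+(\mu)=t_-(\mu)=:t>0$. We prove that
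\begin{equation}\label{eq:chain}
\E[K(V_b)]>\E[K(V_\mu-t)]\ge\E[K(-V_\mu-t)]>\E[K(-V_c)].
\end{equation}

The outer inequalities are comparisons of dispersion, as in \cite{LT}. Since $b>\mu>0$, the survival function of $-bS$ minus that of $-\mu S-t$ has pattern $(-,+)$. By~\ref{F2}, this persists when the independent log-concave variable $aH$ is added to both. The resulting laws have different variances, so~\eqref{eq:cut} gives the first inequality. The third follows in the same way from $\mu S-t$ and $cS$, where $\mu>c\ge0$, on adding $-aH$.

For the middle inequality, write $(H,S)$ in polar coordinates. The radius is a chi variable with $\nu+1$ degrees of freedom. The angle $\Theta=\arctan(H/S)$ is independent of it, with density proportional to $p(\theta)=\cos^{\nu-1}(\theta)1_{(0,\pi/2)}(\theta)$. With $\sigma^2=a^2+\mu^2$ and $\theta_0=\arctan(\mu/a)$, the variable $V_\mu$ is the radius times $\sigma\sin(\Theta-\theta_0)$. For $y>0$, its density $f$ therefore satisfies
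\begin{equation}\label{eq:polar}
f(y)-f(-y)\propto y^\nu\int_0^{\pi/2}\exp\left(-\frac{y^2}{2\sigma^2\sin^2\theta}\right)\frac{p(\theta_0+\theta)-p(\theta_0-\theta)}{\sin^{\nu+1}\theta}\dd\theta,
\end{equation}
with a positive constant of proportionality. For $\nu\ge1$, $p$ is nonincreasing on $(0,\pi/2)$. So the numerator is nonpositive for $\theta<\theta_0$ and nonnegative for $\theta>\theta_0$. The exponential kernel is TP$_2$ in $(y,\theta)$. By~\ref{F2}, $f(y)-f(-y)$ has pattern $(-,+)$ on $(0,\infty)$.

Take $O$ and $\Psi$ from Lemma~\ref{lem:gauss}. The ratio $\Psi(y)/O(y)$ is the average of $M$ over $(0,y)$ with weight $O'$, so it is bounded and nondecreasing. By the choice of $\mu$ and $t$,
\[
\int_0^\infty O(y)\{f(y)-f(-y)\}\dd y=\E[O(V_\mu)]=0.
\]
Hence~\ref{F1} gives $\E[\Psi(V_\mu)]\ge0$. This completes the proof of~\eqref{eq:chain}.

\medskip\noindent\emph{Part (d).}
At $u=1/2$ we have $b=c=:\mu>0$. With $t=0$, it holds that $\E[O(V_\mu)]=0$ and $D_{\hat C}(1/2)-D_C(1/2)=\E[\Psi(V_\mu)]$. For $\nu<1$, $p$ is strictly increasing on $(0,\pi/2)$. The numerator in~\eqref{eq:polar} is then positive for $\theta<\theta_1:=\pi/2-\theta_0$ and nonpositive for $\theta>\theta_1$. After multiplication by $\exp\{y^2/(2\sigma^2\sin^2\theta_1)\}$, the integral is strictly decreasing in $y$. Thus $f(-y)-f(y)$ has pattern $(-,+)$ and at most one zero. By Lemma~\ref{lem:gauss}, $\Psi/O$ is strictly increasing on $(0,\infty)$. So~\ref{F1} gives $\alpha_C(1/2)<0$, and the claim follows by continuity. \qed

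\subsection{Proofs of Theorem~\ref{thm:implied} and Corollary~\ref{cor:test}}

We first check that $\mathcal G$ contains the exchangeable skew normal copulas. The half-normal law is that of $T(N)$, where $\Phi(-T(x))=\Phi(-x)/2$. Then $T(x)>x$, $T'=R(T)/R(x)$ and
\[
T''/T'=TT'-x=\{TR(T)-xR(x)\}/R(x)>0
\]
by~\ref{F3}. So $T$ is convex.

\begin{proof}[Proof of Theorem~\ref{thm:implied}]
Let $D^\rho$ be the diagonal of the Gaussian copula with common correlation $\rho$. For fixed $u$, it is continuous and strictly increasing in $\rho$ \citep{Plackett}, and $D^1(u)=u$. By~\eqref{eq:cut} with $W$ constant, $D^\varrho(u)<D_C(u)$. Also $D_C(u)<u$, since $K<\Phi$. Thus $\rho_\Lo(u)$ is well defined and lies in $(\varrho,1)$, and likewise for $\rho_\Up(u)$.

(a) Fix $u$, and choose $\sigma>0$ with $(\sigma^2+\varrho)/(\sigma^2+1)=\rho_\Lo(u)$. The factor $V_1=\sigma N$ produces the diagonal $D^{\rho_\Lo(u)}$. Since $T(x)-\sigma x$ is convex and nonconstant, Theorem~\ref{thm:crossing}(a) applies with $V_2=T(N)$, and necessarily $u_*=u$. For $u'>u$ we obtain $D_C(u')>D^{\rho_\Lo(u)}(u')$, that is, $\rho_\Lo(u')>\rho_\Lo(u)$.

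The copula $\hat C$ has the factor $-T(-N)$, which is a concave function of $N$. Taking it as $V_1$ and the normal factor as $V_2$ shows that $\rho_\Up$ is strictly decreasing. Finally, $T(x)+T(-x)$ is nondecreasing and nonconstant on $(0,\infty)$. So $T(N)$ is right-skewed and not symmetric, and Theorem~\ref{thm:main}(b) gives $\rho_\Lo<\rho_\Up$ on $(0,1/2)$.

(b) By (a), the limits $\rho_\Lo(0+)$ and $\rho_\Up(0+)$ exist in $[\varrho,1]$. Moreover, $\Delta$ is positive and decreasing on $(0,1/2)$. For small $u$, $D_C(u)$ lies between two Gaussian diagonals whose correlations are arbitrarily close to $\rho_\Lo(0+)$. Since $\log D^\rho(u)/\log u\to\kappa_d(\rho)$, also for $\rho=1$, we get $\log D_C(u)/\log u\to\kappa_d(\rho_\Lo(0+))$. The same argument applies to $\hat C$. Hence $\alpha_C(u)/\log(1/u)\to\Delta(0+)>0$ and $\alpha_C(u)\to\infty$, which gives the formula for $\xi_w(C)$.
\end{proof}

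\begin{proof}[Proof of Corollary~\ref{cor:test}]
The first statement follows from Theorems~\ref{thm:skew} and~\ref{thm:implied}, applied to $C$ or to $\hat C$, and from $C=\hat C$ when $\delta=0$ or $T$ is affine.

Let $U_{ij}$ be the observations transformed by their true margins. For each $j$, the sets $\{i:R_{ij}\le nu_0\}$ and $\{i:U_{ij}\le u_0\}$ are nested. Therefore
\[
\Big|D_n^\Lo-\frac1n\#\{i:\max_jU_{ij}\le u_0\}\Big|\le\sum_{j=1}^d\Big|\frac1n\#\{i:U_{ij}\le u_0\}-u_0\Big|+\frac dn,
\]
and similarly for $D_n^\Up$. Apply Hoeffding's inequality to the $2(d+1)$ proportions involved. With probability at least $1-\gamma$,
\[
|D_n^\Lo-D_C(u_0)|\le\varepsilon_n\quad\text{and}\quad|D_n^\Up-D_{\hat C}(u_0)|\le\varepsilon_n.
\]
On this event, any reported sign equals $\sign\alpha_C(u_0)=\sign\xi_w(C)$. Finally, $D_n^\Up-D_n^\Lo$ converges almost surely to $D_{\hat C}(u_0)-D_C(u_0)$, and $\varepsilon_n\to0$. This proves consistency.
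\end{proof}

\end{document}
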